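# Optimal convergence rates for the value of continuous-time linear fractional programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how accurately the optimal value of a continuous-time linear fractional programming problem can be computed from $N$ point evaluations of its data. The problems have uniformly bounded data, at least two constraints, and satisfy positivity conditions of Levinson's type. Methods may be adaptive and randomized, and only evaluations are counted. For constant matrices and measurable vector data, the best expected error has exact order $N^{-1/2}$. If the kernel has Hölder order $r\ge0$, where $r=0$ means measurable, and the other data are measurable, the rate is $N^{-\min\{1/2,\,1/4+r/2\}}$. If all data have order $r$, it is $N^{-1/4-r/2}$. Deterministic methods do not converge uniformly in the first two cases and have rate $N^{-r/2}$ in the third. The lower bounds already hold for linear objectives.

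**MSC:** 90C32; 90C05; 65C05; 65Y20

**Keywords:** continuous-time linear fractional programming; measurable data; randomized discretization; information-based complexity

## 1 Introduction

Continuous-time linear programming goes back to the bottleneck problem of Bellman [1]. Tyndall [2] proved a duality theorem for constant matrices, Levinson [3] admitted continuous time-dependent matrices, and Grinold [4] treated bounded measurable data. Computation has developed under stronger hypotheses. Pullan [5], Fleischer and Sethuraman [6], Weiss [7], and Shindin and Weiss [8] gave algorithms for separated and related problems with constant matrices and piecewise linear data. Bampou and Kuhn [9] studied polynomial approximations.

For fractional objectives, Wen and Wu [10] obtained a discretization method and a duality theorem for continuous data. Wu [11] passed to bounded measurable data, which he called the extended form, by means of Lusin's theorem and weak compactness. That argument gives no rate of convergence, and the a priori error estimates known to us all require some regularity of the data. Two questions arise. Can the value of the extended form be computed with a guaranteed error? What is the smallest error that any method can guarantee for data of a given smoothness?

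We answer both questions for problems with at least two constraints, under the boundedness and positivity conditions of Section 2. The best worst-case errors after $N$ evaluations are as follows. The last two randomized rates are sharp up to powers of $\log N$.

| Data | Deterministic | Randomized |
|---|---|---|
| constant matrices, measurable vectors | no uniform convergence | $N^{-1/2}$ |
| kernel of order $r$, other data measurable | no uniform convergence | $N^{-\min\{1/2,\,1/4+r/2\}}$ |
| all data of order $r$ | $N^{-r/2}$ | $N^{-1/4-r/2}$ |

Thus accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ evaluations for the extended form of [11], about $\varepsilon^{-4}$ for measurable kernels, and about $\varepsilon^{-4/3}$ for Lipschitz data.

The deterministic lower bounds and the barrier $N^{-1/2}$ are inherited from numerical integration [12]. The main contribution is the exponent $1/4+r/2$. For linear integral equations on an interval, Heinrich and Mathé [13] found the rate $N^{-1/2-r/2}$ for one functional of the solution. Heinrich [14] found the exponent $1/4+r/2$ for the entire solution when the data are sufficiently smooth. Our lower bound shows that the optimal value, a single number, already has the slower rate. Our upper bound shows that this rate persists down to $r=0$.

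Several ideas are borrowed. Sampling a linear program and controlling the error by duality appears in Alon *et al.* [15], and the recovery of solutions uses stochastic approximation [16]. The multilevel principle is due to Heinrich [14]; see Giles [17] for nested expectations. Our hard instances are synchronization models, for which nonadaptive observations can be controlled by percolation [18]. To handle adaptive observations, we follow the strategy of Bansal and Sinha [19], who combined interpolation and integration by parts with Fourier estimates for decision trees. We use a random walk expansion in the manner of Brydges, Fröhlich and Spencer [20]. We also prove a variant of Tal's Fourier estimate [21] for prescribed families of sets, by a martingale argument related to [22].

Section 2 defines the problem classes and gives a parametric saddle point formulation. Section 3 treats measurable data, and Section 4 treats Hölder kernels. Section 5 contains the estimates for adaptive methods. The lower bounds and the main result, Theorem 6.2, are proved in Section 6.

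## 2 Continuous-time linear fractional programming problems

We scale the time interval to $[0,1]$. Fix integers $p,q\ge1$ and numbers $f_0\ge0$, $h_0>0$ and $0<\sigma\le1\le M$. Consider

$$
\begin{aligned}
\text{(CLFP)}\quad &\max\ \frac{f_0+\int_0^1 f(t)^\top x(t)\,dt}{h_0+\int_0^1 h(t)^\top x(t)\,dt}\\
&\text{subject to } B(t)x(t)\le g(t)+\int_0^tK(t,s)x(s)\,ds\quad\text{for all }t\in[0,1],\\
&\phantom{\text{subject to }}x\in L^2([0,1],\mathbb R_+^q).
\end{aligned}
$$

Here $B$ and $K$ are $p\times q$ matrices, defined on $[0,1]$ and $[0,1]^2$. The optimal value is denoted by $V$. We always assume the following:

- the entries of $f,g,h,B,K$ are Borel measurable and bounded by $M$ in absolute value;
- $g,h,B,K$ are nonnegative;
- each column of $B(t)$ is nonzero, and each nonzero entry of $B(t)$ is at least $\sigma$.

Let $r>0$ and $\kappa=\lceil r\rceil-1$. A function has *order $r$* if its partial derivatives up to order $\kappa$ are bounded by $M$, and those of order $\kappa$ are Hölder continuous with exponent $r-\kappa$ and constant $M$. Order $0$ imposes no further condition. We consider three classes of instances:

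- $\mathcal M_{\mathrm c}$: the matrices $B$ and $K$ are constant, as in [11];
- $\mathcal M_r$: the entries of $K$ have order $r$;
- $\mathcal S_r$: the entries of all five data have order $r$.

Clearly $\mathcal M_{\mathrm c}\cup\mathcal S_r\subset\mathcal M_r$ and $\mathcal S_0=\mathcal M_0$.

An *evaluation* at $(t,s)$ returns $f(t),g(t),h(t),B(t),K(t,s)$. A deterministic method chooses each evaluation point from the previous answers and finally returns a number $\widehat V$. A randomized method is a random choice of a deterministic one. For a class $\mathcal C$, put

$$
\operatorname{err}_N(\mathcal C)=\inf\ \sup_{\mathcal C}\ \mathbb E|\widehat V-V|,
$$

where the infimum is over randomized methods with at most $N$ evaluations. The same quantity for deterministic methods is $\operatorname{err}^{\det}_N(\mathcal C)$. We take $N\ge2$. Positive constants $c,C$ depend only on $p,q,\sigma,M,f_0,h_0,r$.

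We write $|\cdot|$ for the sum of the absolute values of the entries, $\|\cdot\|_1$ for the corresponding $L^1$ norm, and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. For a kernel $W$, let

$$
(Wx)(t)=\int_0^1W(t,s)x(s)\,ds,\qquad (W^\dagger z)(s)=\int_0^1W(t,s)^\top z(t)\,dt .
$$

Put $\bar K(t,s)=K(t,s)\mathbf 1_{\{s<t\}}$ and

$$
\nu=qM/\sigma,\quad R=\nu e^\nu,\quad \Lambda=(f_0+MR)/h_0,\quad R'=(1+\Lambda)R+1.
$$

Let $X=[0,R]^q$ and $Z=[0,R']^p$, and let $\mathcal X,\mathcal Z$ be the sets of Borel functions on $[0,1]$ with values in $X,Z$. The constraint violation of $x\in\mathcal X$ is $d_x=(Bx-g-\bar Kx)^+$.

**Lemma 2.1** *Every feasible solution satisfies $|x(t)|\le R$, and $0\le V\le\Lambda$. For every $x\in\mathcal X$ there is a feasible $x'$ with $\|x-x'\|_1\le(R/M)\|d_x\|_1$.*

*Proof* The assumption on $B$ gives $|x(t)|\le\nu(1+\int_0^t|x|)$ for feasible $x$. Gronwall's inequality and the feasibility of $x=0$ prove the first assertion.

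For $x\in\mathcal X$, let $\rho\ge0$ solve

$$
\sigma\rho(t)=|d_x(t)|+qM\int_0^t\rho(s)\,ds.
$$

Then $\int_0^1\rho\le e^\nu\|d_x\|_1/\sigma$, so $x_j'=(x_j-\rho)^+$ satisfies the distance bound. Fix $t$ and a row $i$. If $(Bx')_i=0$, the constraint holds. Otherwise $B_{ij}\ge\sigma$ and $x'_j=x_j-\rho$ for some $j$, and hence

$$
(Bx')_i\le(Bx)_i-\sigma\rho\le g_i+(\bar Kx)_i-qM\int_0^t\rho\le g_i+(\bar Kx')_i. \qquad\square
$$

Following Dinkelbach [23], we replace the ratio by a parameter $\lambda\in[0,\Lambda]$. Define

$$
\ell_\lambda(t,x,z)=f_0-\lambda h_0+(f(t)-\lambda h(t))^\top x+z^\top(g(t)-B(t)x),
$$

$$
L_\lambda(x,z)=\int_0^1\ell_\lambda(t,x(t),z(t))\,dt+\langle z,\bar Kx\rangle,\qquad F(\lambda)=\sup_{\mathcal X}\inf_{\mathcal Z}L_\lambda .
$$

Since $h^\top x\ge0$, the function $\ell_\lambda$ decreases in $\lambda$ at rate at least $h_0$. Therefore

$$
h_0|\lambda-\lambda'|\le|F(\lambda)-F(\lambda')|\le C|\lambda-\lambda'|. \tag{1}
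$$

**Proposition 2.1** *We have $F(V)=0$ and*

$$
\inf_{z\in\mathcal Z}L_\lambda(x,z)\le F(\lambda)-\|d_x\|_1\qquad(x\in\mathcal X). \tag{2}
$$

*There are $x^*\in\mathcal X$ and $z^*\in\mathcal Z$ such that the functions*

$$
\begin{aligned}
\phi_-(t)&=\min_{z\in Z}\big[\ell_V(t,x^*(t),z)+z^\top(\bar Kx^*)(t)\big],\\
\phi_+(t)&=\max_{x\in X}\big[\ell_V(t,x,z^*(t))+x^\top(\bar K^\dagger z^*)(t)\big]
\end{aligned}
$$

*are bounded by $C$ and have integral zero.*

*Proof* Let $O_\lambda(x)=f_0-\lambda h_0+\langle f-\lambda h,x\rangle$. With $x'$ from Lemma 2.1,

$$
\inf_zL_\lambda(x,z)=O_\lambda(x)-R'\|d_x\|_1\le O_\lambda(x')-\|d_x\|_1. \tag{3}
$$

So $F(\lambda)$ is the supremum of $O_\lambda$ over the feasible set, and (2) follows. The denominator of (CLFP) lies in $[h_0,h_0+MR]$ on that set, whence $F(V)=0$.

The sets $\mathcal X,\mathcal Z$ are convex and weakly compact in $L^2$, and $L_V$ is affine and weakly continuous in each argument. The minimax theorem [24] provides a saddle point $(x^*,z^*)$. Pointwise optimization gives $\int\phi_-=\inf_zL_V(x^*,z)=0$ and $\int\phi_+=\sup_xL_V(x,z^*)=0$. □

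**Lemma 2.2** *Suppose that $G$ satisfies (1) in place of $F$ and that $\widehat G$ is continuous. Let $\widehat V$ be the least minimizer of $|\widehat G|$ on $[0,\Lambda]$. Then*

$$
h_0|\widehat V-V|\le2|G(V)|+2\sup|\widehat G-G|.
$$

*Proof* Combine $h_0|\widehat V-V|\le|G(\widehat V)|+|G(V)|$ with $|\widehat G(\widehat V)|\le|\widehat G(V)|$. □

## 3 Sampled problems for measurable data

Draw $t_1,\dots,t_n$ independently and uniformly from $[0,1]$. Let $V_n$ be the optimal value of

$$
\begin{aligned}
(\mathrm P_n)\quad&\max\ \frac{f_0+n^{-1}\sum_i f(t_i)^\top x_i}{h_0+n^{-1}\sum_i h(t_i)^\top x_i}\\
&\text{subject to } B(t_i)x_i\le g(t_i)+\frac1n\sum_j\bar K(t_i,t_j)x_j,\quad x_i\in\mathbb R^q_+ .
\end{aligned}
$$

The Charnes–Cooper transformation [25] turns this into one finite linear program.

**Theorem 3.1** *Every instance in $\mathcal M_0$ satisfies $\mathbb E|V_n-V|\le Cn^{-1/2}$. Consequently,*

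$$
\operatorname{err}_N(\mathcal M_{\mathrm c})\le CN^{-1/2},\qquad \operatorname{err}_N(\mathcal M_0)\le CN^{-1/4}.
$$

*Proof* Put

$$
F_n(\lambda)=\max_{x_i\in X}\min_{z_i\in Z}\Big[\frac1n\sum_i\ell_\lambda(t_i,x_i,z_i)+\frac1{n^2}\sum_{i,j}z_i^\top\bar K(t_i,t_j)x_j\Big].
$$

Arrange the nodes in increasing order, and regard the sampled data, with kernel $\bar K(t_i,t_j)$, as step functions on $n$ equal cells. This is an instance in $\mathcal M_0$. Averaging $x$ over the cells preserves its objective and does not increase $\|d_x\|_1$. Its optimal value and its function $F$ are therefore $V_n$ and $F_n$. Thus $V_n\in[0,\Lambda]$, $F_n(V_n)=0$, and $h_0|V_n-V|\le|F_n(V)|$.

The choice $x_i=x^*(t_i)$ gives

$$
F_n(V)\ge\frac1n\sum_i\phi_-(t_i)-\frac{R'}n\sum_i\Big|\frac1n\sum_j\bar K(t_i,t_j)x^*(t_j)-(\bar Kx^*)(t_i)\Big|.
$$

The variables $\phi_-(t_i)$ are independent, bounded and centered. Given $t_i$, the inner summands with $j\ne i$ are independent and bounded, with mean $(\bar Kx^*)(t_i)$. The right side thus has expected absolute value at most $Cn^{-1/2}$. The choice $z_i=z^*(t_i)$ gives the corresponding upper bound, with $\phi_+$ and $\bar K^\dagger z^*$.

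Finally, $(\mathrm P_n)$ needs at most $n^2$ evaluations, and only $n$ when $K$ is constant. □

Approximate solutions can be obtained at the same rate. Draw new independent uniform nodes $s_1,\dots,s_n$. Starting from $x^1=0$ and $z^1=0$, define

$$
\begin{aligned}
x^{j+1}(t)&=\operatorname{proj}_X\Big[x^j(t)+\tfrac1{\sqrt n}\big(f(t)-V_nh(t)-B(t)^\top z^j(t)+\bar K(s_j,t)^\top z^j(s_j)\big)\Big],\\
z^{j+1}(t)&=\operatorname{proj}_Z\Big[z^j(t)-\tfrac1{\sqrt n}\big(g(t)-B(t)x^j(t)+\bar K(t,s_j)x^j(s_j)\big)\Big].
\end{aligned}
$$

Let $\bar x,\bar z$ be the averages of the first $n$ iterates. After $O(n^2)$ initial evaluations, any value $\bar x(t)$ can be computed with $O(n)$ further evaluations.

**Proposition 3.1** *For every instance in $\mathcal M_0$, both $\|d_{\bar x}\|_1$ and the absolute difference between $V$ and the objective value of $\bar x$ have expectation at most $Cn^{-1/2}$.*

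*Proof* We use the argument of [16], conditionally on $\lambda=V_n$. Write $w_j=(x^j,z^j)$, and let $n^{-1/2}\gamma_j$ be the step before projection. Since projection is nonexpansive and $\gamma_j$ is bounded, telescoping squared $L^2$ distances gives

$$
\sum_j\langle\gamma_j,w-w_j\rangle\le C\sqrt n\qquad\text{for all }w=(x,z)\in\mathcal X\times\mathcal Z.
$$

The mean $\bar\gamma_j$ of $\gamma_j$, given $s_1,\dots,s_{j-1}$, satisfies

$$
\langle\bar\gamma_j,w-w_j\rangle=L_\lambda(x,z^j)-L_\lambda(x^j,z).
$$

Orthogonality of martingale differences gives $\mathbb E\sup_w\sum_j\langle\bar\gamma_j-\gamma_j,w-w_j\rangle\le C\sqrt n$. As $\sup_xL_\lambda(x,\bar z)\ge F(\lambda)$, we obtain

$$
\mathbb E\big[F(\lambda)-\inf_zL_\lambda(\bar x,z)\big]\le Cn^{-1/2}.
$$

Now (2) bounds the violation, and (3) gives $\mathbb E|O_\lambda(\bar x)-F(\lambda)|\le Cn^{-1/2}$. The objective value of $\bar x$ differs from $\lambda$ by at most $|O_\lambda(\bar x)|/h_0$. Since $|F(\lambda)|\le C|V_n-V|$, Theorem 3.1 finishes the argument. □

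By Lemma 2.1, $\bar x$ also lies within expected $L^1$ distance $Cn^{-1/2}$ of a feasible solution.

## 4 Multilevel methods for Hölder kernels

For a real random variable $Y$, let $\|Y\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{Y^2/s^2}\le2\}$. We need two known results.

**Lemma 4.1** (Vershynin [26], Sections 2.5 and 2.6) *For $m\ge2$,*

$$
\mathbb E\max_{i\le m}|Y_i|\le C\sqrt{\log m}\,\max_i\|Y_i\|_{\psi_2}.
$$

*If the $Y_i$ are independent, then $\|\sum_i(Y_i-\mathbb EY_i)\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2$. The constants are absolute.*

**Lemma 4.2** (Maurer [27]) *Let $y_i:\Theta\to\mathbb R^d$ be continuous on a compact box, and let $H_i:\mathbb R^d\to\mathbb R$ have Euclidean Lipschitz constant $C_0$. Then*

$$
\mathbb E\sup_\Theta\sum_i\epsilon_iH_i(y_i)\le\sqrt2\,C_0\,\mathbb E\sup_\Theta\sum_{i,j}\epsilon_{ij}y_{ij},
$$

*where the $\epsilon_i$ and $\epsilon_{ij}$ are independent uniform signs.*

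For $r>1/2$, the kernel itself can be approximated well enough in a weak norm.

**Theorem 4.1** *For $r>1/2$, we have $\operatorname{err}_N(\mathcal S_r)\le CN^{-1/4-r/2}$. For every $r>0$, we have $\operatorname{err}^{\det}_N(\mathcal S_r)\le CN^{-r/2}$.*

*Proof* We approximate each entry of the kernel separately, so first let $K$ be scalar. Put

$$
\|W\|_\triangle=\sup_{\|x\|_\infty,\|z\|_\infty\le1}\Big|\iint_{s<t}z(t)W(t,s)x(s)\,ds\,dt\Big|.
$$

Let $\Pi_lK$ be a piecewise tensor Lagrange interpolant, of degree $\kappa$ in each variable, on the $2^l\times2^l$ grid. Taylor's formula gives $\|K-\Pi_lK\|_\infty\le C2^{-lr}$. On each square of that grid, $W_l=\Pi_lK-\Pi_{l-1}K$ is a polynomial bounded by $C2^{-lr}$ and determined by at most $C$ evaluations.

Let $n=2^J$ and $\alpha=r-1/2>0$. For $J<l\le2J$, write $m=2^l$ and draw $N_l=\lceil n^22^{-\alpha(l-J)}\rceil$ squares independently and uniformly. Let $\widetilde W_l$ be $m^2/N_l$ times the sum of the restrictions of $W_l$ to these squares.

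The diagonal squares contribute at most $Cm^{-r-1}$ to $\mathbb E\|\widetilde W_l-W_l\|_\triangle$. On the squares below the diagonal, expand $W_l$ in monomials of local coordinates in $[0,1]^2$. Each of the $(\kappa+1)^2$ monomials contributes an expression

$$
\frac1{N_l}\sum_{\text{sampled }(i,j)}c_{ij}b_ia_j-\frac1{m^2}\sum_{i,j}c_{ij}b_ia_j .
$$

Here $|c_{ij}|\le Cm^{-r}$, with $c_{ij}=0$ for $j\ge i$, and $a,b\in[-1,1]^m$ are normalized moments of $x,z$ on the cells. The largest absolute value is attained at one of $4^m$ pairs of sign vectors. Lemma 4.1 gives

$$
\mathbb E\|\widetilde W_l-W_l\|_\triangle\le Cm^{-r}\big(\sqrt{m/N_l}+1/m\big)\le Cn^{-r-1/2}2^{-\alpha(l-J)/2}.
$$

Moreover, $\|K-\Pi_{2J}K\|_\infty\le Cn^{-2r}\le Cn^{-r-1/2}$. Hence $\widetilde K=\Pi_JK+\sum_l\widetilde W_l$ uses at most $Cn^2$ evaluations and satisfies

$$
\mathbb E\|\widetilde K-K\|_\triangle\le Cn^{-r-1/2}.
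$$

Interpolate $f,g,h,B$ on $n^2$ cells, with uniform error $Cn^{-2r}$. Define $\widehat F$ as $F$ was defined, with the approximate data and the same sets $\mathcal X,\mathcal Z$. This definition requires no sign conditions. Then $\mathbb E\sup|\widehat F-F|\le Cn^{-r-1/2}$, and Lemma 2.2 proves the first assertion.

For any $r>0$, using $\Pi_JK$ in place of $\widetilde K$ gives a deterministic error $Cn^{-r}$. □

For rougher data we estimate the value without reconstructing the kernel. We first reduce to a saddle problem with $O(n)$ variables, and then estimate its objective uniformly.

**Theorem 4.2** *Let $r\ge0$ and $\bar r=\min\{r,1/2\}$. Then*

$$
\operatorname{err}_N(\mathcal M_r)\le CN^{-1/4-\bar r/2}(\log N)^{3/2}.
$$

*Proof* Let $n=2^J\ge2$, $\eta=n^{-\bar r}$ and $\delta=\eta n^{-1/2}$. Note that $\delta\ge1/n$. On each square of the $n\times n$ grid below the diagonal squares, let $K_0$ be the value of $K$ at the center, and let $W=K-K_0$. Put $K_0=W=0$ elsewhere. Then

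$$
|W|\le C\eta,\qquad\iint|\bar K-K_0-W|\le C/n.
$$

*Step 1: reduction to finitely many variables.* Draw independent uniform nodes $s_1,\dots,s_n,t_1,\dots,t_n$. Let $a=(a^0,a^1)\in X^n\times X^n$ and $b=(b^0,b^1)\in Z^n\times Z^n$, and regard $a^0,b^0$ as step functions on the $n$ cells. Define

$$
\begin{aligned}
u_a(t)&=(K_0a^0)(t)+\frac1n\sum_jW(t,s_j)a^1_j,\\
v_b(t)&=(K_0^\dagger b^0)(t)+\frac1n\sum_jW(t_j,t)^\top b^1_j,
\end{aligned}\tag{4}
$$

$$
Q(a,b)=\langle b^0,K_0a^0\rangle+\frac1{n^2}\sum_{i,j}(b^1_i)^\top W(t_i,s_j)a^1_j .
$$

The function

$$
H_\lambda(t,u,v)=\max_{x\in X}\min_{z\in Z}\big[\ell_\lambda(t,x,z)+z^\top u+v^\top x\big]
$$

has Lipschitz constant at most $C$ in $(\lambda,u,v)$. Put

$$
\Phi(\lambda,a,b)=\int_0^1H_\lambda(t,u_a(t),v_b(t))\,dt,\qquad G(\lambda)=\max_a\min_b\,[\Phi-Q].
$$

Then $G$ satisfies (1). We claim that

$$
\mathbb E|G(V)|\le C\delta. \tag{5}
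$$

Take for $a^0$ the cell averages of $x^*$, so that $K_0a^0=K_0x^*$, and take $a^1_j=x^*(s_j)$. The function

$$
w(t)=\frac1n\sum_jW(t,s_j)x^*(s_j)-(Wx^*)(t)
$$

satisfies $\mathbb E|w(t)|\le C\delta$ for each $t$, and it is independent of the nodes $t_i$. Choosing $x=x^*(t)$ in $H_V$ and using $\int\phi_-=0$ gives, for every $b$,

$$
\Phi(V,a,b)\ge\langle v_b,x^*\rangle-R'\|u_a-\bar Kx^*\|_1 .
$$

Also $\langle v_b,x^*\rangle=Q(a,b)-n^{-1}\sum_i(b_i^1)^\top w(t_i)$. Hence

$$
G(V)\ge-C\Big(\frac1n+\|w\|_1+\frac1n\sum_i|w(t_i)|\Big).
$$

For the upper bound, form $b$ from $z^*$ in the same way and choose $z=z^*(t)$ in $H_V$. For every $a$ this gives

$$
\Phi(V,a,b)\le\langle z^*,u_a\rangle+R\|v_b-\bar K^\dagger z^*\|_1 .
$$

The preceding calculation now applies with the two sets of nodes exchanged. Taking expectations proves (5).

*Step 2: uniform estimation of $\Phi$.* Condition on the nodes. The parameter $(\lambda,a,b)$ ranges over a box $\Theta$ of dimension at most $Cn$.

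Draw a uniform $t\in[0,1]$ and independent uniform indices $j_1,j_2,\ldots\in\{1,\dots,n\}$. For $0\le l\le J$, define $u^l,v^l$ by replacing the averages in (4) with averages over $j_1,\dots,j_{2^l}$. Define $u^{-1},v^{-1}$ by omitting those averages. Put $Y_l=H_\lambda(t,u^l,v^l)$. Lemma 4.1, applied conditionally on $t$, gives at each point of $\Theta$

$$
\|Y_l-H_\lambda(t,u_a(t),v_b(t))\|_{\psi_2}\le C\eta2^{-l/2}\qquad(-1\le l\le J). \tag{6}
$$

Let $\widehat\Phi$ be the average of $n^2$ copies of $Y_{-1}$ plus, for each $0\le l\le J$, the average of $n^22^{-l}$ copies of $Y_l-Y_{l-1}$. All copies are independent, and the same draws serve every point of $\Theta$. Together with $K_0$ and $Q$, this needs at most $Cn^2\log n$ evaluations. By (6), $|\mathbb E\widehat\Phi-\Phi|\le C\delta$.

Write $\widehat\Phi-\mathbb E\widehat\Phi=E_0+E_1$, where $E_0$ comes from the copies of $Y_{-1}$. By (6) and Lemma 4.1, at each point of $\Theta$,

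$$
\|E_1\|_{\psi_2}\le C\eta\sqrt J/n.
$$

The function $E_1$ has Lipschitz constant at most $CJ$ in the maximum norm, and $\Theta$ has a $1/n$-net of at most $(Cn)^{Cn}$ points. Therefore

$$
\mathbb E\sup_\Theta|E_1|\le C\frac{\eta\sqrt J}{n}\sqrt{n\log n}+\frac{CJ}n\le C\delta\log n .
$$

For $E_0$, let $\tau_1,\dots,\tau_{n^2}$ be the sampled times. We apply symmetrization and Lemma 4.2 to

$$
y_i=\big(\lambda,\ (K_0a^0)(\tau_i),\ (K_0^\dagger b^0)(\tau_i)\big).
$$

For independent vectors $\epsilon_i$ of uniform signs,

$$
\mathbb E\sup_{a^0}\sum_i\epsilon_i^\top(K_0a^0)(\tau_i)\le R\int_0^1\mathbb E\Big|\sum_iK_0(\tau_i,s)^\top\epsilon_i\Big|\,ds\le Cn.
$$

The terms in $\lambda$ and $b^0$ obey the same bound. Thus $\mathbb E\sup(\pm E_0)\le C/n$. At any one point of $\Theta$ we also have $\mathbb E|E_0|\le C/n$, so $\mathbb E\sup|E_0|\le C/n$. Altogether,

$$
\mathbb E\sup_\Theta|\widehat\Phi-\Phi|\le C\delta\log n. \tag{7}
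$$

*Step 3: conclusion.* Apply Lemma 2.2 to $\widehat G=\max_a\min_b[\widehat\Phi-Q]$. By (5) and (7), the expected error is at most $C\delta\log n$. Take $n$ of order $(N/\log N)^{1/2}$. □

## 5 Adaptive evaluation of random signs

Let $\mathcal E$ be a finite set, and let $k\ge2$ and $N$ be integers with

$$
N\le\#\mathcal E<2^k. \tag{8}
$$

Throughout this section, $T:\{-1,1\}^{\mathcal E}\to[0,1]$ is computed by a decision tree that reads at most $N$ coordinates. We may assume that it always reads exactly $N$ distinct coordinates.

For independent signs $A_e$ with means $\mu_e$, the expectation $\Psi(\mu)=\mathbb E_\mu T(A)$ is a multilinear polynomial. For $I\subset\mathcal E$, write $\partial_I=\prod_{e\in I}\partial/\partial\mu_e$.

**Lemma 5.1** *Let $\mathcal F$ be a family of $d$-element subsets of $\mathcal E$. Suppose that each $N$-element subset of $\mathcal E$ contains at most $\Gamma$ members of $\mathcal F$. If all $|\mu_e|\le1/2$, then*

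$$
\sum_{I\in\mathcal F}|\partial_I\Psi(\mu)|\le(12k)^d\sqrt\Gamma .
$$

*Proof* Put $\chi_e=(A_e-\mu_e)/(1-\mu_e^2)$ and $\chi_I=\prod_{e\in I}\chi_e$. Then $\mathbb E\chi_e=0$, $|\chi_e|\le2$, and $\partial_I\Psi=\mathbb E[T\chi_I]$.

Let $e_j$ be the $j$th coordinate read, and let $Q_j=\{e_1,\dots,e_j\}$. Given coefficients $|c_I|\le1$, define

$$
S_j=\sum_{I\in\mathcal F,\ I\subset Q_j}c_I\chi_I,\qquad m_j=\#\{I\in\mathcal F:I\subset Q_j\},\qquad Y=\max_{0\le j\le N}\frac{|S_j|}{\sqrt{m_j}},
$$

with $0/0=0$. We prove by induction on $d$, for all families and coefficients, that

$$
\|Y\|_{L^k}\le(12k)^d. \tag{9}
$$

The case $d=0$ is immediate. Let $d\ge1$. For $e\in\mathcal E$, let $S^e,m^e,Y^e$ correspond to the family $\{I\setminus\{e\}:e\in I\in\mathcal F\}$ with the inherited coefficients. Put $Y_*=\max_eY^e$. We have $S_0=m_0=0$ and

$$
S_j-S_{j-1}=\chi_{e_j}S^{e_j}_{j-1},\qquad m_j-m_{j-1}=m^{e_j}_{j-1}.
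$$

Both $e_j$ and $m_j$ are determined by the first $j-1$ answers. Hence, for $0\le i\le N$,

$$
S^{(i)}_j=\sum_{l\le j}\mathbf 1_{\{m_l\le2^i\}}(S_l-S_{l-1})
$$

is a martingale. The sum of its squared increments is at most

$$
4Y_*^2\sum_l\mathbf 1_{\{m_l\le2^i\}}(m_l-m_{l-1})\le4Y_*^2\,2^i.
$$

Burkholder's inequality [28] bounds the $L^k$ norm of a martingale by $k-1$ times that of its square function. Together with Doob's maximal inequality, it gives

$$
\Big\|2^{-i/2}\max_j|S_j^{(i)}|\Big\|_{L^k}\le2k\|Y_*\|_{L^k}.
$$

If $m_j\ge1$, choose the least $i$ with $m_j\le2^i$. Then $i\le N$, $2^i\le2m_j$ and $S_j=S_j^{(i)}$. Thus

$$
Y\le\sqrt2\,\max_i2^{-i/2}\max_j|S_j^{(i)}|.
$$

The maximum of at most $2^k$ nonnegative variables has $L^k$ norm at most twice the largest of their norms. By (8), this applies both to the maximum over $i$ and to $Y_*$. We obtain $\|Y\|_{L^k}\le8\sqrt2\,k\max_e\|Y^e\|_{L^k}$, which proves (9).

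Given all the answers, the unread signs are independent and keep their original laws. So

$$
\sum_Ic_I\partial_I\Psi=\mathbb E[TS_N]\le\sqrt\Gamma\,\mathbb EY.
$$

Take $c_I=\operatorname{sign}\partial_I\Psi$. □

We now specify $\mathcal E$. Take disjoint layers $U_0,\dots,U_k$ of $m$ vertices each, and let $\mathcal E$ consist of all edges between consecutive layers. Vertices outside $U_0\cup U_k$ are called *inner*. Assign a label $\xi_v\in\mathbb R^2$ to each vertex as follows:

- $\xi_v=(1,0)$ on $U_0$;
- $\xi_v=(\cos\theta,\sin\theta)$ on $U_k$;
- the inner labels are independent and uniform on the unit disk.

Given the labels, draw independent signs $A_{uv}$ with means

$$
\mu_{uv}=\beta\,\xi_u\cdot\xi_v,\qquad\beta=\frac1{24k(2N)^{1/4}}. \tag{10}
$$

Denote the resulting law by $\mathbb P_\theta$.

**Proposition 5.1** *Under (8) and (10), $|\mathbb E_0T-\mathbb E_\pi T|\le9\sqrt N\,2^{-k}$.*

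*Proof* Fix $\theta$, and put $\mathbf n=(-\sin\theta,\cos\theta)$ and $\tau_v=(1-\xi_v\cdot\xi_v)/2$.

By a *trail* we mean a walk $\omega=(v_0,\dots,v_d)$ with $d\ge1$ distinct edges, such that $v_0\in U_k$ and $v_1,\dots,v_{d-1}$ are inner. Let $n_v$ count the occurrences of $v$ among $v_1,\dots,v_{d-1}$. Define

$$
w_\omega=\prod_{v\text{ inner}}\frac{\tau_v^{n_v}}{n_v!},\qquad S(\omega)=\beta^d\,\mathbb E\big[w_\omega\,(\mathbf n\cdot\xi_{v_d})\,\partial_\omega\Psi(\mu)\big].
$$

Here $\partial_\omega$ differentiates in the edges of $\omega$, and the expectation is over the labels. By the chain rule, $\frac d{d\theta}\mathbb E_\theta T$ is the sum of $S(\omega)$ over all trails with one edge.

Suppose that the last vertex $v$ of $\omega$ is inner. We have

$$
(\mathbf n\cdot\xi_v)\frac{\tau_v^j}{j!}=-\mathbf n\cdot\nabla_{\xi_v}\frac{\tau_v^{j+1}}{(j+1)!},\qquad
\mathbf n\cdot\nabla_{\xi_v}\partial_\omega\Psi=\beta\sum_{u\sim v}(\mathbf n\cdot\xi_u)\,\partial_{vu}\partial_\omega\Psi .
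$$

Integrate by parts in $\xi_v$. There is no boundary term, because $\tau_v$ vanishes on the circle. Terms with a repeated edge vanish, because $\Psi$ is multilinear. It follows that $S(\omega)$ is the sum of $S(\omega')$ over all trails $\omega'$ that extend $\omega$ by one edge.

This expansion terminates, since $\mathcal E$ is finite. It leaves only trails ending in $U_0\cup U_k$. Those ending in $U_k$ contribute zero, since $\mathbf n$ is orthogonal to the labels there. Every remaining trail crosses all the layers and has at least $k$ edges.

Let $\mathcal F_d$ be the family of edge sets of crossing trails with $d$ edges, and fix $I\in\mathcal F_d$. Exactly one edge of $I$ meets $U_k$, and an inner vertex $v$ has degree $2n_v$ in $I$. At successive visits to $v$, a trail with edge set $I$ has at most $2n_v-1,2n_v-3,\dots,1$ continuations. There are thus at most $\prod_v2^{n_v}n_v!$ such trails. As $0\le\tau_v\le1/2$, their weights $w_\omega$ sum to at most $1$. Therefore

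$$
\Big|\frac d{d\theta}\mathbb E_\theta T\Big|\le\sum_{d\ge k}\beta^d\,\mathbb E\sum_{I\in\mathcal F_d}|\partial_I\Psi(\mu)|.
$$

A walk with $d$ edges is determined by its oriented edges in odd positions together with its last oriented edge. Hence a set of $N$ edges contains at most $(2N)^{d/2+1}$ members of $\mathcal F_d$. By Lemma 5.1 and (10), the derivative is bounded by

$$
\sqrt{2N}\sum_{d\ge k}\big(12k\beta(2N)^{1/4}\big)^d=\sqrt{2N}\,2^{1-k}.
$$

Integrate over $0\le\theta\le\pi$. □

## 6 Optimal convergence rates

We construct a problem whose optimal value distinguishes $\mathbb P_0$ from $\mathbb P_\pi$.

**Theorem 6.1** (Lower bound) *For $p\ge2$, $q\ge1$ and $r\ge0$,*

$$
\operatorname{err}_N(\mathcal S_r)\ge cN^{-1/4-r/2}(\log N)^{-5r-3}.
$$

*The bound remains valid for the instances with constant $B$ and $h=0$.*

*Proof* Let all entries of $B$ equal $1$. It suffices to treat $p=2$ and $q=1$. Indeed, further rows may repeat the first, and further variables may be given zero objective and kernel coefficients. Since $\operatorname{err}_N$ is nonincreasing, we may also assume that $N$ is large.

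Use the graph of Section 5 with $k=2\lceil\log_2N\rceil$, with $\beta$ from (10), and with $m=\lceil C_1k^2/\beta^2\rceil$. The absolute constant $C_1$ is chosen below. Then $\#\mathcal E=km^2$ has order $N(\log N)^9$, so (8) holds for large $N$. Call a vertex even or odd according to the index of its layer.

*Step 1: the instances.* For an even vertex $u\in U_l$, put $\epsilon_{uv}=1$ if $v\in U_{l+1}$ and $\epsilon_{uv}=-1$ if $v\in U_{l-1}$. Put $o_u=-\beta/16$ on $U_0$, $o_u=\beta/16$ on $U_k$, and $o_u=0$ otherwise. For a vector $a$ indexed by the odd vertices, define

$$
D_u(a)=o_u+\frac1m\sum_{v\sim u}\epsilon_{uv}A_{uv}a_v,\qquad D(a)=\frac1m\sum_{u\text{ even}}|D_u(a)|.
$$

Divide $[0,1]$ into $n=4km$ equal cells. Assign distinct cells in $[0,1/4]$ to the odd vertices, and distinct cells in $[3/4,1]$ to the even ones. Fix $0\le\varphi\in C_c^\infty(0,1)$ with integral $1$. Let $\varphi_v$ be its copy on the cell of $v$, of unchanged height, so that $\int\varphi_v=1/n$. With $\eta=c_1n^{-r}$, put

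$$
W(t,s)=\eta\sum_{u\text{ even}}\sum_{v\sim u}\epsilon_{uv}A_{uv}\varphi_u(t)\varphi_v(s),\qquad o(t)=\frac{\eta m}n\sum_{u\text{ even}}o_u\varphi_u(t).
$$

Fix a smooth $\zeta\ge0$ that vanishes on $[0,1/2]$ and equals a constant $c_2>0$ on $[3/4,1]$. Take

$$
g_{1,2}=\tfrac12\pm o,\qquad K_{1,2}=\tfrac12\pm W,\qquad f(t)=\zeta(t)-\tfrac12\int_t^1\zeta,\qquad h=0.
$$

If $c_1$ and $\zeta$ are scaled down by a factor depending only on $r$, then $|o|,|W|\le1/4$ and the instance belongs to $\mathcal S_r$. Each evaluation depends on at most one sign $A_{uv}$.

The two constraints together read

$$
x(t)-\tfrac12\int_0^tx\le\tfrac12-|o(t)+(Wx)(t)|. \tag{11}
$$

A feasible solution satisfies $x(t)\le e^{t/2}/2\le1$, so $a_v=n\int\varphi_vx$ lies in $[0,1]$. Also $o+Wx=(\eta m/n)\sum_uD_u(a)\varphi_u$. Multiplying (11) by $\zeta$ and integrating gives

$$
\int_0^1fx\le\tfrac12\int_0^1\zeta-\frac{c_2\eta}{16k^2}D(a). \tag{12}
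$$

Conversely, let all $a_v\in[0,1/2]$. Put $x=a_v$ on the cell of each odd $v$, and $x=0$ on the rest of $[0,1/2]$. On $(1/2,1]$, define $x$ by equality in (11). The right side there is already determined and is nonnegative. This gives a feasible solution with equality in (12). Consequently,

$$
h_0V=f_0+\tfrac12\int_0^1\zeta-\frac{c_2\eta}{16k^2}D^*,\qquad \min_{0\le a\le1}D(a)\le D^*\le\min_{0\le a\le1/2}D(a). \tag{13}
$$

*Step 2: separation of the values.* Define $\bar D_u$ and $\bar D$ by replacing $A_{uv}$ with $\mu_{uv}$. Each of the $k$ pairs of consecutive layers contributes to $\sup_{0\le a\le1}|D-\bar D|$ at most

$$
m^{-2}\max_{a,b\in\{-1,1\}^m}\sum_{u,v}b_u(A_{uv}-\mu_{uv})a_v .
$$

Lemma 4.1, applied conditionally on the labels, gives

$$
\mathbb E_\theta\sup_{0\le a\le1}|D(a)-\bar D(a)|\le Ck/\sqrt m. \tag{14}
$$

For odd $l$, let $y_l=m^{-1}\sum_{v\in U_l}a_v\xi_v$, with $y_{-1}=y_{k+1}=0$. Then

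$$
\bar D_u(a)=o_u+\beta\,\xi_u\cdot(y_{l+1}-y_{l-1})\qquad(u\in U_l,\ l\text{ even}).
$$

Write $\mathbf e=(1,0)$. An inner label satisfies $\mathbb E\xi=0$ and $\mathbb E[(\mathbf e\cdot\xi)\xi]=\mathbf e/4$.

Suppose that $\theta=0$, and choose $a_v=(1+\mathbf e\cdot\xi_v)/4\in[0,1/2]$. Each of $y_1,y_3,\dots,y_{k-1}$ lies within expected distance $m^{-1/2}$ of $\mathbf e/16$. All $\bar D_u$ vanish when these vectors equal $\mathbf e/16$. By (13) and (14),

$$
\mathbb E_0D^*\le Ck/\sqrt m. \tag{15}
$$

Suppose that $\theta=\pi$, and let $0\le a\le1$ be arbitrary. Bound $|\bar D_u|$ from below by $-\bar D_u/4$ on $U_0$, by $\bar D_u/4$ on $U_k$, and by $-(\mathbf e\cdot\xi_u)\bar D_u$ on the inner even layers. With $\rho_l=m^{-1}\sum_{u\in U_l}(\mathbf e\cdot\xi_u)\xi_u$, this yields

$$
\frac{\bar D(a)}\beta\ge\frac14\Big(\frac1{16}-\mathbf e\cdot y_1\Big)+\sum_{l=2,4,\dots,k-2}\rho_l\cdot(y_{l-1}-y_{l+1})+\frac14\Big(\frac1{16}+\mathbf e\cdot y_{k-1}\Big).
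$$

If every $\rho_l$ is replaced by $\mathbf e/4$, the right side telescopes to $1/32$. The $y_l$ lie in the unit disk. Each $\rho_l$ does not depend on $a$ and lies within expected distance $m^{-1/2}$ of $\mathbf e/4$. Hence

$$
\mathbb E_\pi(\beta/32-D^*)^+\le Ck/\sqrt m. \tag{16}
$$

The constants in (15) and (16) are absolute. For large $C_1$, Markov's inequality gives

$$
\mathbb P_0(D^*\le\beta/96)\ge0.9,\qquad\mathbb P_\pi(D^*\ge\beta/48)\ge0.9 .
$$

By (13), there are deterministic numbers $V_*$ and $\Delta\ge c\eta\beta/k^2$ such that

$$
\mathbb P_0(V\ge V_*+\Delta)\ge0.9,\qquad\mathbb P_\pi(V\le V_*-\Delta)\ge0.9 .
$$

*Step 3: conclusion.* For a deterministic method with $N$ evaluations, $T=\mathbf 1_{\{\widehat V\ge V_*\}}$ is computed by a decision tree that reads at most $N$ signs. For large $N$, Proposition 5.1 gives $\mathbb P_0(T=0)+\mathbb P_\pi(T=1)\ge0.9$. It follows that

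$$
\mathbb E_0|\widehat V-V|+\mathbb E_\pi|\widehat V-V|\ge0.7\Delta.
$$

Averaging extends this inequality to randomized methods, so $\operatorname{err}_N(\mathcal S_r)\ge0.35\Delta$. Finally, $k$, $\beta$ and $n$ have orders $\log N$, $N^{-1/4}/\log N$ and $N^{1/2}(\log N)^5$, respectively. Substitution gives the stated bound. □

**Theorem 6.2** (Optimal rates) *Assume the conditions of Section 2, with $p\ge2$, $q\ge1$ and $r\ge0$. The following statements hold for all $N\ge2$.*

(i) *For constant matrices and measurable vector data,*

$$
cN^{-1/2}\le\operatorname{err}_N(\mathcal M_{\mathrm c})\le CN^{-1/2}.
$$

(ii) *With $\gamma=\min\{1/2,\,1/4+r/2\}$,*

$$
cN^{-\gamma}(\log N)^{-5r-3}\le\operatorname{err}_N(\mathcal M_r)\le CN^{-\gamma}(\log N)^{3/2}.
$$

(iii) *When all data have order $r$,*

$$
cN^{-1/4-r/2}(\log N)^{-5r-3}\le\operatorname{err}_N(\mathcal S_r)\le CN^{-1/4-r/2}(\log N)^{3/2}.
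$$

*The logarithm in this upper bound can be omitted if $r=0$ or $r>1/2$.*

(iv) *For deterministic methods,*

$$
\operatorname{err}^{\det}_N(\mathcal M_r)\ge\operatorname{err}^{\det}_N(\mathcal M_{\mathrm c})\ge c,\qquad cN^{-r/2}\le\operatorname{err}_N^{\det}(\mathcal S_r)\le CN^{-r/2}.
$$

*Proof* The upper bounds follow from Theorems 3.1, 4.1 and 4.2, together with $0\le V\le\Lambda$. Theorem 6.1 gives the lower bound in (iii), and that in (ii) for $r\le1/2$.

The remaining lower bounds follow by the classical arguments for integration [12]. Let all entries of $B$ and $g$ equal $1$, and let $h=0$ and $f=(f_1,0,\dots,0)$ with $f_1\ge0$.

For $K=0$ we have $h_0V=f_0+\int f_1$. Give $f_1$ independent uniform values in $\{0,1\}$ on $2N$ equal cells. At least $N$ cells remain unread, so every method has mean error at least $cN^{-1/2}$. This proves the lower bound in (i), and that in (ii) for $r>1/2$. A deterministic method cannot distinguish $f_1=0$ from the function that equals $1$ away from the nodes it uses for $f_1=0$. This proves the first part of (iv).

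Finally, let $f_1=1$. Let every entry in the first column of $K$ equal a function $W\ge0$ supported in $[1/2,1]\times[0,1/2]$, and let the other columns vanish. Then $h_0V=f_0+1+\iint W$. Run a deterministic method on $W=0$, and divide this square into $\lceil\sqrt{2N}\rceil^2$ equal squares. At least half of them have no node in their interior. Placing on each of these a smooth bump of height $cN^{-r/2}$ gives an instance in $\mathcal S_r$ with the same answers. Its value is larger by at least $cN^{-r/2}$. □

Theorem 6.2 concerns the number of evaluations. The value $V_n$ of Section 3 is obtained from a single linear program, but we claim no bound on the arithmetic cost of the methods in Section 4. The theorem does not determine the exact logarithmic factors, the case $p=1$, or the randomized rate for a constant kernel with Hölder vector data.
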